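\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}

\newcommand{\If}{\mathrel{\mbox{\tt :-}}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\pf}{\par\smallskip\noindent{\bf Proof.} }
\newcommand{\goal}{\mathtt{goal}}
\newcommand{\node}{\mathtt{node}}
\newcommand{\arc}{\mathtt{arc}}
\newcommand{\move}{\mathtt{move}}
\newcommand{\shut}{\mathtt{shut}}
\newcommand{\inp}{\mathtt{in}}
\newcommand{\Der}{\mathit{Der}}
\newcommand{\core}{\mathit{core}}
\newcommand{\rest}{\mathit{rest}}
\newcommand{\tm}{\mathit{time}}
\newcommand{\nx}{\mathit{next}}

\title{The Cost of Removing Cycles from\\ \emph{Justifications} for Logic Programs}
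\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An off-line justification of a false atom may contain positive cycles. This
paper studies the cost of removing them by rewriting the program once, for
all sets of input facts. Programs are ground and normal, and justifications
contain neither assumptions nor negative cycles. For every
$\varepsilon\in(0,1)$, and every $s$ between a constant and a small power of
$n$ (both depending on $\varepsilon$), we construct a definite program of size
at most $n$ and a family of inputs on which an atom has a cyclic justification
with at most $s$ nodes. Every equivalent program that replaces these by acyclic
justifications with at most $n^{1-\varepsilon}$ nodes has size
$n^{\Omega_\varepsilon(s)}$. The bound is unconditional, and the new program
may use negation and auxiliary atoms freely. It is nearly tight in both
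parameters: size $n^{O(s)}$ always suffices for $O(s^2)$ nodes, and size
$O(n^2)$ for $O(sn)$ nodes. Moreover, a rewriting of polynomial size whose
justifications have at most $n^{1-\varepsilon}$ nodes must keep, on almost all
of these inputs, a strongly connected component that becomes acyclic only after
$\Omega(s)$ nodes are deleted.
\end{abstract}

\section{Introduction}

In \emph{answer set programming (ASP)}, a problem is described by a logic
program, an instance is supplied as a set of facts, and the solutions are read
from the answer sets \cite{GL88}. A user who is surprised by an answer set needs
to know why some atom received its truth value. Pontelli, Son, and Elkhatib
\cite{PSE09} answer this question with a graph, the \emph{off-line
justification}, which displays only the atoms that matter.

They prove that negative cycles can always be avoided, and that atoms decided by
the well-founded model need no assumptions either
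\cite[Lemma~4.1 and Proposition~2]{PSE09}. One kind of circularity remains,
namely positive cycles among false atoms, and they remark that it is
unavoidable. This is clear for a fixed program. But a program can be rewritten.

\begin{example}\label{ex:intro}\rm
Let $x$ and $y$ be the atoms that may be supplied as facts to the program
\[
p \If q,\,x. \qquad\qquad q \If p. \qquad\qquad q \If y.
\]
If only $x$ is supplied, then $p$ is false because $q$ is false, and $q$ is
false because $y$ and $p$ are false. Now take instead the rules
\[
p_{t+1}\If q_t,\,x.\qquad q_{t+1}\If p_t.\qquad q_{t+1}\If y.\qquad
p\If p_2.\qquad q\If q_2.
\]
for $t=0,1$. For every set of facts, $p$ and $q$ keep their truth values. The
falsity of $p$ is now traced through $p_2$ and $q_1$ to $p_0$ and $y$, which
have no rules. The cycle is gone. \qed
\end{example}

What is at issue, then, is the \emph{cost} of removing cycles. Suppose that a
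program has size $n$ and that a justification has $s$ nodes, with $s$ much
smaller than $n$. There are two evident methods.
\begin{itemize}
\item \emph{Unrolling} the whole program, as in Example~\ref{ex:intro}, gives a
program of size $O(n^2)$. The justification grows to $O(sn)$ nodes, and may be
no easier to read than the program was.
\item \emph{Listing} all sets of $s$ atoms, and unrolling each separately, gives
a justification with $O(s^2)$ nodes. The program grows to size $n^{O(s)}$.
\end{itemize}
We show that, in the worst case, there is essentially nothing in between. The
result concerns justifications without assumptions and negative cycles, and holds
for $s$ between a constant and a small power of $n$. There are definite programs
for which acyclic justifications with $n^{1-\varepsilon}$ nodes already require a
rewriting of size $n^{\Omega_\varepsilon(s)}$ (Theorem~\ref{main}). Thus, for
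any fixed polynomial bound on the rewriting, a justification of \emph{constant}
size may have to be replaced by one of \emph{almost linear} size. Nor can such a
rewriting simplify the cycles by more than a constant factor without paying the
same price (Corollary~\ref{cor:poly}).

The lower bound needs no complexity-theoretic hypothesis, although the rewriting
is an arbitrary normal program. This may be unexpected. Normal programs simulate
Boolean circuits, for which superpolynomial lower bounds are out of reach. The
reason is that a small justification can cite only a few of the supplied facts.
In our programs, a few supplied facts carry almost no information, and a random
restriction removes them. What is left is a shallow monotone circuit, and we
prove that this circuit must be large.

\section{Background}

\subsection{Programs and Answer Sets}

All programs are finite, ground, and normal. A \emph{rule} $r$ has the form
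\[
a \If b_1,\dots,b_k,\ \naf c_1,\dots,\naf c_h.
\]
We write $head(r)=a$, $pos(r)=\{b_1,\dots,b_k\}$, and
$neg(r)=\{c_1,\dots,c_h\}$. A rule with an empty body is a \emph{fact}. The
\emph{size} $\|P\|$ of a program $P$ is the number of occurrences of atoms in it.
A program is \emph{definite} if it does not use $\mathit{not}$. It is
\emph{tight} if the graph with an edge from $head(r)$ to each atom of $pos(r)$,
for each rule $r$, is acyclic.

Let $M=\langle M^+,M^-\rangle$ partition the atoms into true and false ones. The
\emph{reduct} $P^M$ consists of the rules $head(r)\If pos(r)$ for which
$neg(r)\cap M^+=\emptyset$. If $M^+$ is the least model of $P^M$, then $M$ is an
\emph{answer set} of $P$ \cite{GL88}. A definite program has exactly one answer
set. We will use the following standard property of unfounded sets
\cite{VRS91}.

\begin{observation}\label{unf}
Let $M$ be an answer set of $P$ and $Y$ a set of atoms. Suppose that every rule
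with head in $Y$ has a positive body atom in $Y$ or a body literal false in $M$.
Then $Y\subseteq M^-$.
\end{observation}
Indeed, no rule of $P^M$ could derive the first atom of $Y\cap M^+$.

We write $[m]$ for $\{1,\dots,m\}$.

\subsection{Off-Line Justifications}

The following definition spells out the graphs that \cite{PSE09} provides for
the atoms of the well-founded model.

\begin{definition}[Plain Justification]\rm
Let $M$ be an answer set of $P$. Consider a directed graph with edges labeled
$+$ or $-$, whose nodes are among the sinks $\top,\bot$ and the \emph{annotated
atoms} $a^+$ ($a\in M^+$) and $a^-$ ($a\in M^-$). It is a \emph{plain
justification} of an annotated atom $\eta$ w.r.t.\ $M$ if every node is reachable
from its node $\eta$ and the following conditions hold.
\begin{enumerate}
\item For each node $a^+$ there is a rule $r$ with head $a$ such that the edges
leaving $a^+$ are $(a^+,b^+,+)$ for $b\in pos(r)$ and $(a^+,b^-,-)$ for
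$b\in neg(r)$. If $r$ is a fact, there is a single edge to $\top$ instead.
\item The edges leaving a node $a^-$ form a minimal set that blocks all rules
with head $a$. Here $(a^-,b^-,+)$ blocks $r$ if $b\in pos(r)$, and
$(a^-,b^+,-)$ blocks $r$ if $b\in neg(r)$. If $a$ has no rules, there is a single
edge to $\bot$ instead.
\item No cycle contains a node $a^+$ or a negative edge.
\end{enumerate}
\end{definition}

In the terminology of \cite{PSE09}, these are the safe off-line explanation
graphs that contain neither the node $assume$ nor a negative cycle. We measure
how circular such a graph is as follows.

\begin{definition}[Loop Width]\rm
The \emph{loop width} of a justification is the least $f$ such that each of its
strongly connected components can be made acyclic by deleting at most $f$ nodes.
\end{definition}

A justification is acyclic exactly when its loop width is $0$. Loop width $1$
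already permits any number of separate cycles, of any length.

\section{Rewritings}

\subsection{Programs with Input}

Fix a set $I$ of \emph{input atoms}. A \emph{program with input} is a program in
which no atom of $I$ is the head of a rule. An \emph{input} is a set
$X\subseteq I$, and $P\cup X$ is the program obtained by adding the atoms of $X$
as facts. A rewriting has to work for all inputs; otherwise it could simply list
the true atoms.

\begin{definition}[Rewriting]\rm
Let $P$ and $Q$ be programs with input.
\begin{itemize}
\item $Q$ is \emph{equivalent} to $P$ if, for every input $X$, restriction to
$I$ and the atoms of $P$ is a bijection from the answer sets of $Q\cup X$ to
those of $P\cup X$.
\item Let $P$ be definite, with a distinguished atom $\goal\notin I$. Then $Q$ is
an \emph{admissible rewriting} of $P$ if, whenever $\goal$ is true in the answer
set of $P\cup X$, it is true in some answer set of $Q\cup X$.
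\item $Q$ \emph{$(j,f)$-explains} $X$ if, w.r.t.\ some answer set of $Q\cup X$,
there is a plain justification of $\goal^-$ with at most $j$ nodes and loop width
at most $f$.
\end{itemize}
\end{definition}

Equivalent programs are admissible. Our upper bound produces equivalent
programs, and our lower bound covers all admissible ones. The next example shows
why assumptions and negative cycles have to be excluded.

\begin{example}\rm
Given a definite program, rename $\goal$ to $g$ and add the rules
\[
\begin{array}{lll}
\goal \If \naf h. &\qquad& \mathit{bad} \If \goal,\ \naf g,\ \naf \mathit{bad}.\\
h \If \naf \goal. && \mathit{bad} \If h,\ g,\ \naf \mathit{bad}.
\end{array}
\]
where $g$, $h$, and $\mathit{bad}$ are new. The result is an equivalent program.
Whenever $\goal$ is false, it can be ``justified'' by the negative cycle through
$\goal^-$ and $h^+$, or simply be assumed false. Neither graph says anything about
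the input. \qed
\end{example}

\subsection{Removing the Cycles}

Unrolling and listing are the cases $q=n$ and $q=1$ of one construction.

\begin{proposition}\label{upper}
Let $P$ be a program with input, let $\|P\|\le n$, and let $s,q$ be positive
integers. There is a tight program $Q$ of size $O(n^2\lceil n/q\rceil^s)$,
equivalent to $P$, with the following property. If an annotated atom has a plain
justification with at most $s$ nodes w.r.t.\ an answer set of $P\cup X$, then it
has an acyclic plain justification with at most $6s\min(sq,n)$ nodes w.r.t.\ the
corresponding answer set of $Q\cup X$.
\end{proposition}

Proofs that are not given in the text are in the Appendix.

\subsection{The Lower Bound}

We can now state the main result.

\begin{theorem}\label{main}
For every $\varepsilon\in(0,1)$ there are $c>0$ and $s_0$ with the following
property. For all integers $s\ge s_0$ and $n\ge s^{1/c}$, there are a definite
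program with input $P$, of size at most $n$, and a non-empty family ${\cal X}$ of
inputs such that:
\begin{itemize}
\item[(a)] for every $X\in{\cal X}$, the atom $\goal$ is false in the answer set
of $P\cup X$, and $\goal^-$ has a plain justification with at most $s$ nodes;
\item[(b)] for every admissible rewriting $Q$ of $P$ and every integer $f\ge0$,
the fraction of the inputs in ${\cal X}$ that $Q$
$(n^{1-\varepsilon},f)$-explains is at most
\[
(\|Q\|+1)^{f+2}\; n^{-cs}.
\]
\end{itemize}
\end{theorem}

The two corollaries below use the notation of the theorem and follow by
substitution in (b).

\begin{corollary}\label{cor:acyclic}
If an admissible rewriting $Q$ gives $\goal^-$ an acyclic plain justification with
at most $n^{1-\varepsilon}$ nodes for every $X\in{\cal X}$, then
$\|Q\|\ge n^{cs/2}-1$.
\end{corollary}

Together with Proposition~\ref{upper}, this determines the worst-case cost of
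acyclicity for $s_0\le s\le n^c$, up to the constant in the exponent:
\[
\begin{array}{|c|c|}
\hline
\mbox{nodes allowed in the acyclic justification} & \mbox{size of the rewriting}\\
\hline
\mbox{any number from $6s^2$ to $n^{1-\varepsilon}$} & n^{\Theta_\varepsilon(s)}\\
\mbox{$6sn$ or more} & O(n^2)\\
\hline
\end{array}
\]
For $s=\lfloor n^c\rfloor$, the size in the first row is exponential in $n^c$.

\begin{corollary}\label{cor:poly}
Let $Q$ be an admissible rewriting with $\|Q\|+1\le n^\alpha$, where $\alpha>0$.
For all but a fraction $1/n$ of the inputs $X\in{\cal X}$, every plain
justification of $\goal^-$ in $Q\cup X$ has more than $n^{1-\varepsilon}$ nodes
or has loop width greater than $(cs-1)/\alpha-2$.
\end{corollary}

The original justifications have loop width at most $s$. Hence a rewriting of
polynomial size that keeps them below $n^{1-\varepsilon}$ nodes reduces their
loop width by at most a constant factor.

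\section{The Hard Programs}\label{hard}

The program searches for a copy of a fixed graph $H$ among the connections that
the input leaves open. A copy of $H$ supports itself, and so gives a small cyclic
justification. We will also describe inputs in which the support always runs
out, but only after a long time.

\subsection{Parameters}

Let $d\ge3$ and $\mu$ be integers, and let $k$ be an even integer with
$2400d^2\le k\le\mu^{1/5}$. Put
\[
m=\mu^d,\qquad L=\mu^{d-1},\qquad R=L^d=m^{d-1},\qquad K=k(d+1).
\]
If $\mu$ is large enough in terms of $d$, as we assume from now on, then
\begin{equation}\label{large}
3d\le L,\qquad 42kd\le m,\qquad 5k^2\log_2\mu\le m,\qquad
2^{600(d+1)}\cdot16K^2\ln m\le\mu^{1/2}.
\end{equation}
By a theorem of Bollob\'as \cite{Bol88}, for every sufficiently large even $k$
there is a $3$-regular graph on $k$ vertices in which at least $|W|/6$ edges leave
every set $W$ of at most $k/2$ vertices. We assume that $k$ is this large, and fix
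such a graph $H$, with vertex set $V$, and a vertex $v_0$. Note that $H$ is
connected.

The $K$ elements of $Z=V\times\{0,\dots,d\}$ are called \emph{coordinates}. A
\emph{placement} is a map $p:Z\to[m]$. A \emph{partial placement} $\sigma$ is a
map from a subset of $Z$ to $[m]$, and $|\sigma|$ is the size of its domain.

A \emph{link} is a tuple $e=(v,u,i,x_0,x,x')$, where $u$ is a neighbor of $v$,
$i\in[d]$, and $x_0,x,x'\in[m]$. It determines the partial placement
\[
\sigma_e=\{(v,0)\mapsto x_0,\ \ (v,i)\mapsto x,\ \ (u,i)\mapsto x'\}.
\]
For a placement $p$, let $E(p)$ be the set of the $3kd$ links $e$ such that $p$
extends $\sigma_e$. The set $E(p)$ determines $p$.

\subsection{The Rules}

The input atoms are $\inp(e,t)$, for each link $e$ and each $t\in[R]$. Below,
$(v,u)$ ranges over the ordered pairs of adjacent vertices, $i$ over $[d]$, $x'$
over $[m]$, and $\bar x=(x_0,\dots,x_d)$ over $[m]^{d+1}$. We write
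$\bar x[i/x']$ for $\bar x$ with $x_i$ replaced by $x'$. A set in a body stands
for the conjunction of its elements. The program $P$ consists of the rules
\begin{align}
\goal &\If \{\node(v_0,\bar x)\mid \bar x\in[m]^{d+1}\}. \tag{r1}\\
\node(v,\bar x) &\If \arc(v,u,1,\bar x). \tag{r2}\\
\arc(v,u,i,\bar x) &\If \{\move(v,u,i,\bar x,x')\mid x'\in[m]\}. \tag{r3}\\
\move(v,u,i,\bar x,x') &\If \shut(v,u,i,x_0,x_i,x'). \tag{r4}\\
\move(v,u,i,\bar x,x') &\If \arc(v,u,i+1,\bar x[i/x']). \tag{r5}\\
\arc(v,u,d+1,\bar x) &\If \{\node(u,\bar x[0/x'])\mid x'\in[m]\}. \tag{r6}\\
\shut(e) &\If \{\inp(e,t)\mid t\in[R]\}. \tag{r7}
\end{align}
Each of the seven groups has size at most $6kd\,m^{d+2}$. By (\ref{large}),
$\|P\|\le m^{d+3}$.

Intuitively, $\node(v,\bar x)$ stays false if, for each neighbor $u$, one can
travel to a false atom $\node(u,\bar x')$ along links that are not shut, changing
one entry of the tuple at a time. Rule (r7) creates an asymmetry that will be
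essential. One missing fact shows that a link is open, whereas $R$ supplied facts
are needed to show that it is shut.

\subsection{Two Kinds of Input}

A \emph{selector} $\theta$ assigns an element of $[R]$ to each link. For a set
$A$ of links, the input that opens exactly the links of $A$ is
\[
X(A,\theta)=I\setminus\{\inp(e,\theta(e))\mid e\in A\}.
\]
The family ${\cal X}$ consists of the inputs $X(E(p),\theta)$, for all placements
$p$ and selectors $\theta$.

\begin{lemma}\label{small}
For every $X\in{\cal X}$, the atom $\goal$ is false in the answer set of
$P\cup X$, and $\goal^-$ has a plain justification with at most $14kd$ nodes.
\end{lemma}

For the second kind of input, each coordinate $z$ receives an alphabet
$\Sigma_z$ with at most $L$ letters:
\[
\Sigma_{(v,0)}=\{(u,h)\mid u\mbox{ is a neighbor of }v,\ h\in[d]\},\qquad
\Sigma_{(v,i)}=\{0,\dots,L-1\}\quad(i\in[d]).
\]
A \emph{labeling} $\lambda$ of $S\subseteq Z$ chooses
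$\lambda(z)\in\Sigma_z$ for each $z\in S$. The labels of $(v,1),\dots,(v,d)$ are
read as the digits of a number in base $L$, most significant first. The label
$(u,h)$ of $(v,0)$ claims that the number of $u$ is smaller than that of $v$, and
that the two first differ in digit $h$. A link checks one digit of this claim.

\begin{definition}[Key]\rm
A labeling $\lambda$ of $\{(v,0),(v,i),(u,i)\}$, with $\lambda(v,0)=(u',h)$, is
\emph{legal} if
\begin{itemize}
\item $u'=u$ and $i<h$ imply $\lambda(u,i)=\lambda(v,i)$, and
\item $u'=u$ and $i=h$ imply $\lambda(u,i)<\lambda(v,i)$.
\end{itemize}
A \emph{key} $y$ chooses $y(z,x)\in\Sigma_z$ for each $z\in Z$ and $x\in[m]$. It
turns a partial placement $\sigma$ into the labeling
$y\circ\sigma:z\mapsto y(z,\sigma(z))$. We write $A(y)$ for the set of links $e$
such that $y\circ\sigma_e$ is legal.
\end{definition}

\begin{lemma}\label{descent}
For every key $y$ and selector $\theta$, the atom $\goal$ is true in the answer
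set of $P\cup X(A(y),\theta)$.
\end{lemma}

\section{From Justifications to Circuits}

A \emph{circuit} is an acyclic Boolean circuit built from variables, the
constants $0$ and $1$, OR gates of any fan-in, and AND gates of fan-in two. In
particular, it is monotone. Its \emph{cost} is its number of AND gates, and its
\emph{depth} is the largest number of AND gates on a path. A gate \emph{accepts}
a set of variables if it has value $1$ when exactly these variables are $1$.
A circuit accepts the sets that its output gate accepts, and rejects the others.

\subsection{Recognizing Small Justifications}

The first step applies to every program. We regard $a^+$ and $a^-$, for $a\in I$,
as independent variables.

\begin{proposition}\label{compile}
Let $Q$ be a program with input, of size $N$, in which $\goal\notin I$ occurs.
Let $j\ge1$ and $f\ge0$ be integers. There is a circuit $C$ over the variables
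$a^+,a^-$ $(a\in I)$, of cost at most $j(N+1)^{f+2}$ and depth at most
$2j\lceil\log_2(N+1)\rceil$, such that for every input $X$:
\begin{itemize}
\item[(i)] if $C$ accepts $\{a^+\mid a\in X\}\cup\{a^-\mid a\in I\setminus X\}$,
then $\goal$ is false in every answer set of $Q\cup X$;
\item[(ii)] if $J$ is a plain justification of $\goal^-$ in $Q\cup X$ with at
most $j$ nodes and loop width at most $f$, then $C$ accepts the set of annotated
input atoms that occur in $J$.
\end{itemize}
\end{proposition}

\subsection{Eliminating Negation}

Since $C$ reads both $a^+$ and $a^-$, it can act as a circuit with negation. But
by (ii), it accepts on the strength of at most $j$ variables $a^+$. For the
program $P$ of Section~\ref{hard}, these variables are unlikely to meet a random
selector, and can be replaced by constants.

\begin{proposition}\label{restrict}
Let $Q$ be an admissible rewriting of $P$, of size $N$, and let $j$ be an integer
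with $1\le j\le R/2$. Suppose that $Q$ $(j,f)$-explains a fraction $\beta$ of
${\cal X}$. Then there is a circuit whose variables are the links, with the cost
and depth bounds of Proposition~\ref{compile}, that rejects $A(y)$ for every key
$y$ and accepts $E(p)$ for at least a fraction $\beta/2$ of the placements $p$.
\end{proposition}

\subsection{A Bound for Shallow Circuits}

\begin{proposition}\label{shallow}
Let $C$ be a circuit whose variables are the links, of cost at most $g$ and depth
at most $D$, where $(D+1)k\le R$. If $C$ rejects $A(y)$ for every key $y$, then
it accepts $E(p)$ for at most a fraction $g\,\mu^{-k/1200}$ of the placements $p$.
\end{proposition}

The idea is that a gate of a small circuit effectively depends on only a small
fraction of the coordinates. Deleting the vertices concerned leaves a large
connected part of $H$, and all claims of a smaller number can be directed into
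that part. When the circuit turns to other coordinates, the numbers have to
decrease, but only by about $k$ for each AND gate on a path. There are $R$ numbers
to use up.

\medskip\noindent{\bf Proof of Theorem~\ref{main}.}
Let
\[
d=\lceil5/\varepsilon\rceil,\qquad c=\frac1{134400\,d^2(d+3)},\qquad
\mu=\big\lfloor n^{1/(d(d+3))}\big\rfloor,
\]
and let $k$ be the largest even integer not exceeding $s/(14d)$. If $s_0$ is
large, then so are $k$, $n$, and $\mu$, and we have
\[
k\ge\frac s{28d},\qquad \mu\ge n^{1/(2d(d+3))},\qquad
k\le s\le n^c\le\mu^{1/5}.
\]
Thus the assumptions of Section~\ref{hard} hold, and $\|P\|\le m^{d+3}\le n$.
Part (a) is Lemma~\ref{small}.

For (b), put $j=m^{d-2}\le R/2$. Since $(d-2)/(d+3)>1-\varepsilon$, we have
$j\ge n^{1-\varepsilon}$ if $s_0$ is large. Let $N=\|Q\|$, and let $\beta$ be the
fraction of ${\cal X}$ that $Q$ $(j,f)$-explains. As $\mu^{-k/2400}\le n^{-cs}$,
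it suffices to prove that
\[
\beta\le(N+1)^{f+2}\mu^{-k/2400}.
\]
This is trivial if $N+1>\mu^k$. Otherwise, by (\ref{large}), the number
$D=2j\lceil\log_2(N+1)\rceil$ satisfies
\[
(D+1)k\le5jk^2\log_2\mu\le jm=R.
\]
Propositions~\ref{restrict} and~\ref{shallow} now give
$\beta\le2j(N+1)^{f+2}\mu^{-k/1200}$. Finally,
$2j\le\mu^{d^2}\le\mu^{k/2400}$. \qed

\subsection{Discussion}

The rules of $P$ have long bodies. Splitting them into balanced binary trees
increases the size of $P$ by a constant factor, and the justifications of
Lemma~\ref{small} by a factor $O(\log n)$. The lower bound is unaffected, because
admissibility depends only on which inputs make $\goal$ true.

The constant $c$ is of order $\varepsilon^3$ and has not been optimized. The
theorem is an asymptotic statement about the worst case, and it does not exclude
cheap rewritings for particular classes of programs.

\section{Related Work}

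\subsection{Justifications and Positive Loops}

Off-line justifications \cite{PSE09} descend from justifications for tabled
Prolog \cite{RRR00}; see \cite{FS19} for a survey of later proposals. The system
xASP2 \cite{ATSB23} presents explanations as acyclic graphs. It takes the atoms
falsified by an initial well-founded computation as starting points, so their
cycles are not displayed. Ivliev, Kr\"otzsch, and Marx \cite{IKM26} study how
proof trees can be converted when a Datalog program is transformed. Their
question concerns derivations of true atoms.

Translations that remove positive loops with the help of new atoms are well known
\cite{LZ03,Jan06}, and the unrolling in Proposition~\ref{upper} is folklore.
Lifschitz and Razborov \cite{LR06} rule out polynomial translations into
propositional formulas without new atoms, unless
$\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$. Janhunen \cite{Jan06} rules out
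modular translations, and Hecher \cite{Hec22} proves an increase in treewidth
under the Exponential Time Hypothesis. Theorem~\ref{main} allows new atoms and
non-modular translations and needs no hypothesis; it constrains the size of the
justifications instead. We know of no earlier lower bound of this kind.

\subsection{Circuit and Proof Complexity}

The closest results are the size--depth trade-offs for monotone circuits of
G\"o\"os et al.\ \cite{GMRS24} and de Rezende et al.\ \cite{RFJNP24}.
Proposition~\ref{shallow} is a statement of the same type. Those trade-offs do
not cover negation. In addition, the depth in \cite{GMRS24} is not polynomially
related to the size of the original circuit, and the polynomial-size trade-off in
\cite{RFJNP24} gives a fixed polynomial increase in size. We need almost linear
depth against every polynomial size, on inputs that have cyclic certificates of
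constant size.

Several ingredients of the proof are borrowed. Proposition~\ref{shallow} uses
Razborov's method of approximations \cite{Raz85}. Placements and keys are the
index gadget of lifting theorems \cite{RM99,GGKS20}, and spread families were used
for lifting in \cite{LMMPZ22} and, over large alphabets, in \cite{RV25}. The claim
that each vertex has a smaller neighbor is a form of the graph ordering principle
\cite{SBI04}. Retreating into a large component is the robber's strategy in graph
searching \cite{ST93}. Buss and Thapen \cite{BT24} use digit representations of
integers to obtain very deep resolution proofs. The elimination of negation is in
the spirit of Jukna and Lingas \cite{JL19}, who turn circuits of bounded negation
width into monotone ones by random restrictions.

\section{Conclusion}

Pontelli, Son, and Elkhatib removed negative cycles from justifications and left
the positive ones. We have shown that, in the worst case, their result cannot be
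improved at a reasonable price even when the program may be rewritten. To replace
plain justifications with $s$ nodes by acyclic plain ones, for $s$ between a
constant and a small power of $n$, one must accept either justifications almost
as large as the original program or a program of size $n^{\Omega(s)}$.

Two questions remain. One is the best dependence of $c$ on $\varepsilon$. The
other is which natural classes of programs have rewritings of polynomial size
whose acyclic justifications are polynomial in $s$ and $\log n$.

\begin{thebibliography}{99}\small
\bibitem{ATSB23} M. Alviano, L. L. Trieu, T. C. Son, and M. Balduccini.
Explanations for answer set programming. arXiv:2308.15879, 2023.
\bibitem{Bol88} B. Bollob\'as. The isoperimetric number of random regular graphs.
\emph{European Journal of Combinatorics} 9, 241--244, 1988.
\bibitem{BT24} S. Buss and N. Thapen. A simple supercritical tradeoff between size
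and height in resolution. ECCC TR24-001, 2024.
\bibitem{RFJNP24} S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordstr\"om, and
S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone
circuits, and Weisfeiler--Leman. arXiv:2411.14267, 2024.
\bibitem{RV25} S. F. de Rezende and M. Vinyals. Lifting with colourful sunflowers.
In \emph{CCC}, 2025.
\bibitem{FS19} J. Fandinno and C. Schulz. Answering the ``why'' in answer set
programming: a survey of explanation approaches. \emph{Theory and Practice of
Logic Programming} 19(2), 2019.
\bibitem{GGKS20} A. Garg, M. G\"o\"os, P. Kamath, and D. Sokolov. Monotone circuit
lower bounds from resolution. \emph{Theory of Computing} 16, 2020.
\bibitem{GL88} M. Gelfond and V. Lifschitz. The stable model semantics for logic
programming. In \emph{ICLP/SLP}, 1070--1080, 1988.
\bibitem{GMRS24} M. G\"o\"os, G. Maystre, K. Risse, and D. Sokolov. Supercritical
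tradeoffs for monotone circuits. arXiv:2411.14268, 2024.
\bibitem{Hec22} M. Hecher. Treewidth-aware reductions of normal ASP to SAT: is
normal ASP harder than SAT after all? \emph{Artificial Intelligence} 304, 2022.
\bibitem{IKM26} A. Ivliev, M. Kr\"otzsch, and M. Marx. Recovering explanations from
transformed rule-based ontologies. arXiv:2608.06399, 2026.
\bibitem{Jan06} T. Janhunen. Some (in)translatability results for normal logic
programs and propositional theories. \emph{Journal of Applied Non-Classical
Logics} 16, 2006.
\bibitem{JLR00} S. Janson, T. {\L}uczak, and A. Ruci\'nski. \emph{Random Graphs}.
Wiley, 2000.
\bibitem{JL19} S. Jukna and A. Lingas. Lower bounds for DeMorgan circuits of
bounded negation width. In \emph{STACS}, 2019.
\bibitem{LR06} V. Lifschitz and A. Razborov. Why are there so many loop formulas?
\emph{ACM Transactions on Computational Logic} 7(2), 2006.
\bibitem{LZ03} F. Lin and J. Zhao. On tight logic programs and yet another
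translation from normal logic programs to propositional logic. In \emph{IJCAI},
2003.
\bibitem{LMMPZ22} S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang. Lifting
with sunflowers. In \emph{ITCS}, 2022.
\bibitem{PSE09} E. Pontelli, T. C. Son, and O. Elkhatib. Justifications for logic
programs under answer set semantics. \emph{Theory and Practice of Logic
Programming} 9(1), 1--56, 2009. arXiv:0812.0790.
\bibitem{RM99} R. Raz and P. McKenzie. Separation of the monotone NC hierarchy.
\emph{Combinatorica} 19(3), 1999.
\bibitem{Raz85} A. A. Razborov. Lower bounds on the monotone complexity of some
Boolean functions. \emph{Doklady Akademii Nauk SSSR} 281, 1985.
\bibitem{RRR00} A. Roychoudhury, C. R. Ramakrishnan, and I. V. Ramakrishnan.
Justifying proofs using memo tables. In \emph{PPDP}, 2000.
\bibitem{SBI04} N. Segerlind, S. Buss, and R. Impagliazzo. A switching lemma for
small restrictions and lower bounds for $k$-DNF resolution. \emph{SIAM Journal on
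Computing} 33(5), 2004.
\bibitem{ST93} P. D. Seymour and R. Thomas. Graph searching and a min-max theorem
for tree-width. \emph{Journal of Combinatorial Theory, Series B} 58, 1993.
\bibitem{VRS91} A. Van Gelder, K. A. Ross, and J. S. Schlipf. The well-founded
semantics for general logic programs. \emph{Journal of the ACM} 38(3), 1991.
\end{thebibliography}

\appendix
\setcounter{section}{1}\setcounter{lemma}{0}
\section*{Appendix: Proofs}

\subsection*{Proof of Proposition~\ref{upper}.}

Let $\Der$ be the set of non-input atoms of $P$; we may assume that it is not
empty. Partition it into at most $\lceil n/q\rceil$ blocks of at most $q$ atoms.
Let ${\cal B}$ consist of $\Der$ and of all unions of $s$ blocks, repetitions
allowed. For $B\in{\cal B}$, $a\in B$, and $0\le t\le|B|$, introduce a new atom
$a_{B,t}$.

The atoms $a_{B,0}$ have no rules. For $t\ge1$, each rule of $P$ with head $a$
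gives a rule of $Q$ with head $a_{B,t}$. In its body, each positive atom $b\in B$
is replaced by $b_{B,t-1}$, and each positive atom of $\Der\setminus B$ is
deleted. Input atoms and negated atoms are left unchanged. Finally, let
$h=\min(s,|\Der|)$, and give each $a\in\Der$ the rules
\[
a\If a_{\Der,h}.\qquad\qquad a\If\{a_{B,|B|}\mid a\in B\in{\cal B}\}.
\]
The program $Q$ is tight and has size $O(n^2|{\cal B}|)$.

\medskip\noindent{\bf Equivalence.}
Only atoms of $P$ are negated in $Q$. Fix an interpretation $M$ of the atoms of
$P$, let $\Lambda$ be the least model of $(P\cup X)^M$, and consider the least
model of $(Q\cup X)^M$. It contains $a_{\Der,t}$ exactly when $P^M$ derives $a$
from $X$ within $t$ rounds. It contains $a_{B,|B|}$ whenever $a\in\Lambda\cap B$,
because deleting body atoms preserves derivations and $|B|$ rounds suffice for
rules with heads in $B$. Hence it contains $a\in\Der$ exactly when $a\in\Lambda$.
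It follows that restriction is a bijection between the answer sets.

\medskip\noindent{\bf Justifications.}
Let $J$ be a plain justification with at most $s$ nodes. Choose a union $B$ of $s$
blocks that contains its non-input atoms. Keep the nodes of $J$ and the edges
leaving its input atoms, and replace the other edges as follows.
\begin{itemize}
\item For a non-input node $a^+$, let $rank(a)\le h$ be the largest number of
non-input atoms on a positive path from $a^+$ in $J$. Add the nodes
$a_{\Der,t}^+$ for $rank(a)\le t\le h$, and a positive edge from $a^+$ to
$a_{\Der,h}^+$.
\item For a non-input node $a^-$, add the nodes $a_{\Der,t}^-$ for $t\le h$ and
$a_{B,t}^-$ for $t\le|B|$, and positive edges from $a^-$ to $a_{\Der,h}^-$ and
$a_{B,|B|}^-$.
\item A new node with subscript $(B',0)$ points to $\bot$. A new node with
subscript $(B',t)$, $t\ge1$, receives the edges that its original had in $J$,
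with the subscript $(B',t-1)$ attached to each non-input atom reached by a
positive edge.
\end{itemize}
By induction on $t$, the annotations agree with the answer set of $Q\cup X$. Each
true node is supported by a rule, and all rules of each false node are blocked.
Discard redundant edges from false nodes, and then the unreachable nodes.

There is no positive cycle, because $Q$ is tight. A cycle with a negative edge
would give, after erasing subscripts, a closed walk in $J$ with a negative edge,
which is impossible. The number of nodes is at most
$s(h+|B|+3)+1\le6s\min(sq,n)$. \qed

\subsection*{Proof of Lemma~\ref{small}.}

Let $X=X(E(p),\theta)$, and write $p_v=(p(v,0),\dots,p(v,d))$. For adjacent $v,u$
and $1\le i\le d+1$, put
\[
\bar x^{\,i}_{vu}=\big(p(v,0),\ p(u,1),\dots,p(u,i-1),\ p(v,i),\dots,p(v,d)\big).
\]
Let $Y$ consist of
\begin{itemize}
\item $\goal$ and the atoms $\node(v,p_v)$;
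\item the atoms $\arc(v,u,i,\bar x^{\,i}_{vu})$ for $i\le d+1$, and
$\move(v,u,i,\bar x^{\,i}_{vu},p(u,i))$ for $i\le d$;
\item the atoms $\shut(e)$ and $\inp(e,\theta(e))$ for $e\in E(p)$.
\end{itemize}
Inspection of (r1)--(r7) shows that each rule of $P\cup X$ with head in $Y$ has
exactly one body atom in $Y$, and that different rules with the same head have
different such atoms. The input atoms in $Y$ have no rules. By
Observation~\ref{unf}, all atoms of $Y$ are false.

Join each head to these body atoms by positive edges, and join the input atoms to
$\bot$. The edges leaving a non-input atom form a minimal blocking set. All nodes
are reachable from $\goal^-$, because $H$ is connected. This is a plain
justification with $2+4k+12kd\le14kd$ nodes. \qed

\subsection*{Proof of Lemma~\ref{descent}.}

Associate with $\node(v,\bar x)$ the number whose digits are
$y((v,1),x_1),\dots,y((v,d),x_d)$. Suppose that $\goal$ is false. By (r1), some
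atom $\node(v,\bar x)$ is false. Choose one with the least number, and let
$(u,h)=y((v,0),x_0)$.

By (r2), $\arc(v,u,1,\bar x)$ is false. Applying (r3)--(r5) for $i=1,\dots,d$ in
turn, we find $x'_1,\dots,x'_d$ such that the atoms
$\shut(v,u,i,x_0,x_i,x'_i)$ and $\arc(v,u,d+1,(x_0,x'_1,\dots,x'_d))$ are false.
By (r6), $\node(u,(x'_0,x'_1,\dots,x'_d))$ is false for some $x'_0$.

By (r7), each link $(v,u,i,x_0,x_i,x'_i)$ belongs to $A(y)$. Thus the number of
the new false atom agrees with the old one in the digits before $h$, and is
smaller in digit $h$. This contradicts our choice. \qed

\subsection*{Proof of Proposition~\ref{compile}.}

Let $B$ range over the sets of at most $f$ non-input atoms of $Q$. There are at
most $(N+1)^f$ such sets. For each atom $a$ of $Q$ and $0\le t\le j$, we define
gates $T_t(a)$, $F_t(a)$, and $G^B_t(a)$. The first two assert that $a$ is true
and that $a$ is false. The third asserts that $a$ has no support once the atoms of
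$B$ are unavailable as positive premises.

For an input atom, let $T_t(a)=a^+$, $F_t(a)=a^-$, and $G^B_t(a)=0$. For any other
atom, all three gates are $0$ when $t=0$. For $t\ge1$, with $r$ ranging over the
rules of $Q$ with head $a$, let
\begin{align*}
T_t(a)&=\bigvee_r\Big(\bigwedge_{b\in pos(r)}T_{t-1}(b)\ \wedge
  \bigwedge_{b\in neg(r)}F_{t-1}(b)\Big),\\
G^B_t(a)&=\bigwedge_{r:\ pos(r)\cap B=\emptyset}\Big(
  \bigvee_{b\in pos(r)}\big(G^B_{t-1}(b)\vee F_{t-1}(b)\big)\ \vee
  \bigvee_{b\in neg(r)}T_{t-1}(b)\Big),\\
F_t(a)&=\bigvee_B\ \bigwedge_{b\in B\cup\{a\}}G^B_t(b).
\end{align*}
Empty conjunctions are $1$ and empty disjunctions are $0$. The output is
$F_j(\goal)$. By induction, the values of these gates are non-decreasing in $t$.

Each conjunction has at most $N$ terms, and is implemented by a balanced tree.
Each value of $t$ therefore adds at most $2\lceil\log_2(N+1)\rceil$ to the depth,
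and at most $N+(N+1)^f(N+N^2)\le(N+1)^{f+2}$ to the cost.

\medskip\noindent{\bf Property (i).}
Let $M$ be an answer set of $Q\cup X$, and evaluate the gates on the set in (i).
We show by induction on $t$ that $T_t(a)=1$ implies $a\in M^+$, and that
$F_t(a)=1$ implies $a\in M^-$. This is clear for input atoms and for $t=0$. The
step for $T_t$ holds because $M$ satisfies every rule.

Suppose that $F_t(a)=1$, as witnessed by $B$. The set
$Y=\{b\mid G^B_t(b)=1\}$ contains $B\cup\{a\}$ and no input atom. Since
$G^B_{t-1}\le G^B_t$, the inductive hypothesis shows that each rule with head in
$Y$ has a positive body atom in $Y$ or a body literal false in $M$. By
Observation~\ref{unf}, $a\in M^-$.

\medskip\noindent{\bf Property (ii).}
Evaluate the gates on the annotated input atoms of $J$. Let $\nu(\eta)\le j$ be
the number of annotated atoms reachable from $\eta$ in $J$, including $\eta$. We
show by induction on $\nu$ that $T_{\nu(a^+)}(a)=1$ for each node $a^+$, and
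$F_{\nu(a^-)}(a)=1$ for each node $a^-$. This is clear for input atoms. For the
other atoms there are two cases.
\begin{itemize}
\item A node $a^+$ lies on no cycle, so its successors have smaller values of
$\nu$. The rule that supports $a^+$ gives $T_{\nu(a^+)}(a)=1$.
\item The strongly connected component of a node $a^-$ contains only false
non-input atoms and positive edges. Choose a set $B$ of at most $f$ of its atoms
that meets all its cycles. Enumerate its atoms as $b_1,\dots,b_q$, with $B$ last,
so that each edge within the component leads into $B$ or to an earlier atom.

Put $t_0=\nu(a^-)-q$. Each annotated atom reached by an edge that leaves the
component has $\nu\le t_0$, so its gate at level $t_0$ is $1$. Every rule with
head $b_i$ is blocked by an edge that leaves the component, by a positive edge
into $B$, or by a positive edge to an earlier atom. By induction on $i$, we get
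$G^B_{t_0+i}(b_i)=1$. Hence $F_{t_0+q}(a)=1$.
\end{itemize}
In particular, $F_j(\goal)=1$. \qed

\subsection*{Proof of Proposition~\ref{restrict}.}

By Lemma~\ref{descent} and admissibility, $\goal$ occurs in $Q$. Let $C$ be the
circuit of Proposition~\ref{compile}. For each $X\in{\cal X}$ that $Q$
$(j,f)$-explains, fix a justification $J_X$ that witnesses this.

Choose a placement $p$ and a selector $\theta$ independently and uniformly, and
put $X=X(E(p),\theta)$. The input $X$ determines $p$ and the values of $\theta$ on
$E(p)$, and is determined by them. Thus $X$ is uniform in ${\cal X}$ and, given
$X$, the other values of $\theta$ remain uniform.

Call $(p,\theta)$ \emph{clean} if $Q$ $(j,f)$-explains $X$ and $J_X$ has no node
of the form $\inp(e,\theta(e))^+$. Condition on an explained input $X$, and
consider a node $\inp(e,t)^+$ of $J_X$, so that $\inp(e,t)\in X$. If $e\in E(p)$,
then $t\ne\theta(e)$. Otherwise $t=\theta(e)$ with probability $1/R$. Hence
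$(p,\theta)$ is clean with probability at least $\beta(1-j/R)\ge\beta/2$. Fix a
selector $\theta$ such that $(p,\theta)$ is clean for at least a fraction
$\beta/2$ of the placements.

Obtain $C'$ from $C$ by the following substitution, where $e$ also denotes the
variable of the link $e$:
\[
\begin{array}{llll}
\inp(e,t)^+:=1, & \inp(e,t)^-:=0 &\quad& \mbox{if } t\ne\theta(e),\\
\inp(e,t)^+:=0, & \inp(e,t)^-:=e && \mbox{if } t=\theta(e).
\end{array}
\]
The cost and the depth do not increase.

Suppose that $(p,\theta)$ is clean, and evaluate $C'$ on $E(p)$. The true input
nodes of $J_X$ receive the value $1$ by cleanness. Its false input nodes have the
form $\inp(e,\theta(e))^-$ with $e\in E(p)$, and also receive the value $1$. By
(ii) and monotonicity, $C'$ accepts $E(p)$.

Now evaluate $C'$ on $A(y)$, and put $X'=X(A(y),\theta)$. A variable $a^+$
receives the value $1$ only if $a\in X'$, and a variable $a^-$ only if
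$a\notin X'$. If $C'$ accepted, then by monotonicity and (i), $\goal$ would be
false in every answer set of $Q\cup X'$. This contradicts Lemma~\ref{descent} and
admissibility. \qed

\subsection*{Proof of Proposition~\ref{shallow}.}

Put $w=\lfloor k/600\rfloor\ge3$ and $\kappa=16K^2L\ln m$. By (\ref{large}),
$2^{600(d+1)}\kappa/m\le\mu^{-1/2}$. In particular $\kappa\le m$. Since
$k\le600(w+1)$, we also have
\begin{equation}\label{loss}
2^K(\kappa/m)^{w+1}\le\mu^{-(w+1)/2}\le\mu^{-k/1200}.
\end{equation}
We first prove three lemmas. The first two show that labelings of few coordinates
can be extended for many rounds. The third shows that a random key realizes these
extensions.

\begin{lemma}\label{component}
If at most $k/75$ vertices are deleted from $H$, then a component with more than
$k/2$ vertices remains.
\end{lemma}
\pf Otherwise some union $W$ of components has $k/4\le|W|\le k/2$: take one
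component with at least $k/4$ vertices if there is one, and otherwise add
components until that size is reached. At least $k/24$ edges leave $W$. All of
them end in deleted vertices, which meet at most $k/25$ edges. \qed

\medskip
Let $S\subseteq Z$ with $|S|\le2w$. Delete from $H$ the vertices that occur in
$S$ and their neighbors. These are at most $8w\le k/75$ vertices. Let $\core(S)$
be the vertex set of the unique remaining component with more than $k/2$
vertices, and let $\rest(S)=V\setminus\core(S)$. If $S\subseteq S'$ and
$|S'|\le2w$, then $\core(S')\subseteq\core(S)$.

For an integer $\ell\ge0$, an \emph{$\ell$-plan} for $S$ assigns to each
$v\in\rest(S)$ an integer $\tm(v)$ and a neighbor $\nx(v)$ such that
\begin{itemize}
\item $\ell k<\tm(v)<R$, and
\item $\tm(\nx(v))<\tm(v)$ whenever $\nx(v)\in\rest(S)$.
\end{itemize}
A plan induces a labeling of $S$. Write all times with $d$ digits in base $L$. For
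$i\in[d]$, the label of $(v,i)\in S$ is digit $i$ of $\tm(v)$. The label of
$(v,0)\in S$ is $(\nx(v),h)$, where $h$ is the first digit in which $\tm(v)$ and
$\tm(\nx(v))$ differ. This is well defined, because $v$ and its neighbors lie in
$\rest(S)$.

A labeling induced by an $\ell$-plan is called \emph{$\ell$-plausible}. Since
$\rest(\emptyset)=\emptyset$, the empty labeling is $\ell$-plausible for every
$\ell$.

\begin{lemma}\label{game}
Plausible labelings have the following properties.
\begin{itemize}
\item[(i)] Every restriction of an $\ell$-plausible labeling is
$\ell'$-plausible, for $0\le\ell'\le\ell$.
\item[(ii)] Let $0\le\ell\le D$, $S\subseteq S'$, and $|S'|\le2w$. Every
$(\ell+1)$-plausible labeling of $S$ extends to an $\ell$-plausible labeling of
$S'$.
\item[(iii)] For every link $e$, each $0$-plausible labeling of the domain of
$\sigma_e$ is legal.
\end{itemize}
\end{lemma}
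\pf For (i), restrict the plan to the smaller set $\rest(\cdot)$.

For (ii), keep the plan on $\rest(S)$. The new vertices are those of
$\core(S)\setminus\core(S')$. For each of them, $v$, choose a shortest path to
$\core(S')$ inside the connected set $\core(S)$. Its length $\delta(v)$ is between
$1$ and $k-1$. Let $\nx(v)$ be the second vertex of the path, and let
$\tm(v)=\ell k+\delta(v)$. The new times lie strictly between $\ell k$ and
$(\ell+1)k\le R$, so they are smaller than all the old times. This gives the
second condition for an old vertex that points to a new one. A new vertex points
into $\core(S')$ or to a new vertex with a smaller time. We have obtained an
$\ell$-plan for $S'$, and the labels on $S$ are unchanged.

For (iii), let the domain be $\{(v,0),(v,i),(u,i)\}$. If $\nx(v)\ne u$, there is
nothing to check. Otherwise $\tm(u)<\tm(v)$, so the two times agree before digit
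$h$, and $\tm(u)$ is smaller in digit $h$. \qed

\medskip
A non-empty family ${\cal T}$ of partial placements with a common domain $U$ is
\emph{spread} if every partial placement $\rho$ is extended by at most
$\kappa^{-|\rho|}|{\cal T}|$ of its members.

\begin{lemma}\label{spread}
Let ${\cal T}$ be spread, with domain $U$, and let $\lambda$ be a labeling of $U$.
For a uniformly random key $y$, the probability that no $\tau\in{\cal T}$
satisfies $y\circ\tau=\lambda$ is at most $m^{-4K}$.
\end{lemma}
\pf The case $U=\emptyset$ is trivial. Otherwise we use Janson's inequality
\cite[Theorem~2.14]{JLR00}, in the following form. Let a random set include the
elements of a finite universe independently, and let ${\cal T}$ be a family of
non-empty subsets of the universe. Let $\xi>0$ be the expected number of members
of ${\cal T}$ contained in the random set. Let $\Delta$ be the sum, over the
ordered pairs of intersecting members (equal members included), of the
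probability that both are contained in it. Then the probability that it contains
no member is at most $\exp(-\xi^2/(2\Delta))$.

Take the random set $\{(z,x)\in U\times[m]\mid y(z,x)=\lambda(z)\}$, and identify
each $\tau$ with its graph. Then $\xi=|{\cal T}|\pi$, where
$\pi=\prod_{z\in U}|\Sigma_z|^{-1}$. For $\emptyset\ne U'\subseteq U$, at most
$|{\cal T}|^2\kappa^{-|U'|}$ ordered pairs agree exactly on $U'$. Each of them
contributes at most $\pi^2L^{|U'|}$ to $\Delta$. Since $KL/\kappa\le1$,
\[
\Delta\le\xi^2\big((1+L/\kappa)^K-1\big)\le\xi^2\cdot2KL/\kappa.
\]
The probability is therefore at most $\exp(-\kappa/(4KL))=m^{-4K}$. \qed

\medskip
We now prove the proposition. We may assume that $g\le m^K$, as the claimed bound
exceeds $1$ otherwise.

\medskip\noindent{\bf Step 1: approximating the gates.}
For each gate $\gamma$ we define a family ${\cal A}_\gamma$ of partial placements,
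each of size at most $w$.
\begin{itemize}
\item For the variable $e$, the constant $0$, and the constant $1$, the family is
$\{\sigma_e\}$, $\emptyset$, and $\{\emptyset\}$, respectively.
\item For an OR gate, it is the union of the families of its arguments.
\item Let $\gamma=\gamma_1\wedge\gamma_2$. For $S\subseteq Z$ with $|S|\le2w$, let
${\cal F}_{\gamma,S}$ consist of the partial placements with domain $S$ that have
the form $\sigma_1\cup\sigma_2$, where $\sigma_1\in{\cal A}_{\gamma_1}$ and
$\sigma_2\in{\cal A}_{\gamma_2}$. A partial placement $\sigma$ with
$|\sigma|\le w$ belongs to ${\cal A}_\gamma$ if there are such a set
$S\supseteq dom(\sigma)$ and a spread family ${\cal T}$, with domain
$S\setminus dom(\sigma)$, such that $\sigma\cup\tau\in{\cal F}_{\gamma,S}$ for all
$\tau\in{\cal T}$. We fix one such \emph{witness} $(S,{\cal T})$ for each
$\sigma\in{\cal A}_\gamma$.
\end{itemize}
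These families do not depend on any key.

\medskip\noindent{\bf Step 2: few placements are lost.}
For an AND gate $\gamma$, let ${\cal F}'_{\gamma,S}$ consist of the members of
${\cal F}_{\gamma,S}$ that extend no member of ${\cal A}_\gamma$. We claim that
\[
|{\cal F}'_{\gamma,S}|\le m^{|S|}(\kappa/m)^{w+1}.
\]
Suppose that the family is not empty, and let $\#(\sigma)$ count its members that
extend $\sigma$. Choose $\sigma$, with domain contained in $S$, to maximize
$\kappa^{|\sigma|}\#(\sigma)$. By maximality, the family of all $\tau$ with domain
$S\setminus dom(\sigma)$ and $\sigma\cup\tau\in{\cal F}'_{\gamma,S}$ is spread. If
$|\sigma|\le w$, then $\sigma\in{\cal A}_\gamma$, contrary to the definition of
${\cal F}'_{\gamma,S}$. Hence $|\sigma|\ge w+1$, and the claim follows from
\[
|{\cal F}'_{\gamma,S}|=\#(\emptyset)\le\kappa^{|\sigma|}\#(\sigma)
\le\kappa^{|\sigma|}m^{|S|-|\sigma|}.
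\]

Call a placement \emph{lost} if it extends a member of some
${\cal F}'_{\gamma,S}$. There are at most $g\,2^K$ pairs $(\gamma,S)$. By
(\ref{loss}), at most a fraction $g\,\mu^{-k/1200}$ of the placements is lost.

If $p$ is not lost and $\gamma$ accepts $E(p)$, then $p$ extends a member of
${\cal A}_\gamma$. This follows by induction over the circuit, and is immediate
except at AND gates. At an AND gate, $p$ extends some
$\sigma_1\cup\sigma_2\in{\cal F}_{\gamma,S}$. This partial placement is not in
${\cal F}'_{\gamma,S}$, so it extends a member of ${\cal A}_\gamma$.

It remains to show that the family of the output gate is empty, for then $C$
accepts $E(p)$ only if $p$ is lost.

\medskip\noindent{\bf Step 3: choosing a key.}
Suppose that the family of the output gate contains some $\sigma^*$. By
Lemma~\ref{game}(ii), applied to the empty labeling, the domain of $\sigma^*$ has
a $D$-plausible labeling $\lambda^*$. A random key satisfies
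$y\circ\sigma^*=\lambda^*$ with probability at least $L^{-w}\ge m^{-K}$.

Call $y$ \emph{rich} if the following holds for every AND gate $\gamma$ and every
$\sigma\in{\cal A}_\gamma$, with witness $(S,{\cal T})$: each labeling of
$S\setminus dom(\sigma)$ equals $y\circ\tau$ for some $\tau\in{\cal T}$. These are
at most $g(m+1)^KL^K<m^{3K}$ requirements. By Lemma~\ref{spread}, a random key
fails to be rich with probability less than $m^{-K}$. We can therefore fix a rich
key $y$ with $y\circ\sigma^*=\lambda^*$.

\medskip\noindent{\bf Step 4: the circuit accepts $A(y)$.}
Let $\ell(\gamma)\le D$ be the largest number of AND gates on a path that ends in
$\gamma$, counting $\gamma$ itself. We prove the following by induction over the
circuit:
\begin{quote}
if $\sigma\in{\cal A}_\gamma$ and $y\circ\sigma$ is $\ell(\gamma)$-plausible, then
$\gamma$ accepts $A(y)$.
\end{quote}
For constants this is clear. For variables it is Lemma~\ref{game}(iii), and for OR
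gates it follows from Lemma~\ref{game}(i).

Let $\gamma=\gamma_1\wedge\gamma_2$, and let $(S,{\cal T})$ be the witness of
$\sigma$. By Lemma~\ref{game}(ii), $y\circ\sigma$ extends to an
$(\ell(\gamma)-1)$-plausible labeling $\lambda$ of $S$. Since $y$ is rich, some
$\tau\in{\cal T}$ satisfies $y\circ(\sigma\cup\tau)=\lambda$. Write
$\sigma\cup\tau=\sigma_1\cup\sigma_2$, with $\sigma_i\in{\cal A}_{\gamma_i}$. Each
$y\circ\sigma_i$ is a restriction of $\lambda$, so it is
$\ell(\gamma_i)$-plausible by Lemma~\ref{game}(i). By the inductive hypothesis,
$\gamma_1$ and $\gamma_2$ accept $A(y)$, and so does $\gamma$.

Finally, $y\circ\sigma^*$ is $D$-plausible. By Lemma~\ref{game}(i), the statement
applies to the output gate and $\sigma^*$, and shows that $C$ accepts $A(y)$. This
contradicts the hypothesis of the proposition. \qed

\end{document}
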